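# Many Parametric Global Minimum Cuts from Spanning Tree Exchanges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose each edge cost of an $n$-vertex graph is a nonnegative combination of $k$ nonnegative criteria, with $k$ fixed. Karger showed that $O(n^{k+1})$ cuts can become global minimum cuts as the coefficients vary. He gave examples with $\Omega(n^{\lfloor k/2\rfloor})$ such cuts and conjectured that this lower bound can be improved. We confirm the conjecture by constructing graphs with $\Omega(n^{0.762k-C})$ such cuts, where $C$ is an absolute constant. Each cut is the unique minimum for some choice of coefficients. We also show that four criteria suffice for $\Omega(n^{2+\varepsilon})$ cuts, for some $\varepsilon>0$.

For polynomial costs we determine the worst-case order of growth. If the edge costs are polynomials of fixed degree in a fixed number $d$ of parameters, then $O(n^{d+2})$ cuts become minimum over the region where the costs are nonnegative and the min-cut is positive. Counting tied cuts separately, this is tight already for degree two. In particular, Karger's upper bound holds over that region for criteria of arbitrary sign.

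**Keywords:** Minimum cuts, Parametric optimization, Lower bounds, Spanning trees, Entropy

## 1. INTRODUCTION

Karger [Kar16] studied the number of *parametric* global minimum cuts. Each edge of a graph has $k$ costs $c_1(e),\dots,c_k(e)$, which are combined into a single cost $\sum_i\mu_ic_i(e)$. The question is how many cuts are minimum for at least one choice of $\mu$. The answer limits every algorithm that lists these cuts.

Mulmuley [Mul99] initiated the study of two criteria. Aissi et al. [AMMQ15] treated any fixed number. For costs affine in $d$ parameters, with coefficients of either sign, they bounded the number of linear pieces of the min-cut value by $O(m^dn^2\log^{d-1}n)$ on the region where the $m$ edge costs are nonnegative (see also [AMQ19]). For nonnegative criteria and multipliers, Karger proved that $O(n^{k+1})$ cuts become minimum. He also gave a graph with $\Omega(n^{\lfloor k/2\rfloor})$ such cuts, in which each pair of criteria makes one independent choice.

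We know of no published improvement to either bound. Beideman et al. [BCX20] list both as the state of the art, and the upper bound is still the one quoted in [CXZ26]. Beideman et al. do construct $\Omega(n^k)$ *Pareto-optimal* cuts, but such cuts need not minimize any linear combination.

Karger's first open problem was this gap, and he conjectured that the lower bound can be improved. He noted that for at most four criteria, nothing was known to beat the quadratic number of min-cuts of a cycle by more than a constant factor. He also asked about signed criteria and about costs that are nonlinear in several parameters.

### 1.1 Results

Our main result (Theorem 2.1) raises the lower bound for $k$ nonnegative criteria to
$$\Omega(n^{0.762k-C}),$$
where $C$ does not depend on $k$. The graphs are sparse. Each of the cuts is the unique minimum somewhere, so the bound also applies to the number of linear pieces of the min-cut value. As in Karger's example, the costs span an exponential range. We do not close the gap to $n^{k+1}$.

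We do not estimate $C$, so this theorem is informative only for large $k$. A second construction (Theorem 4.1) beats the exponent $k/2$ for every even $k\ge4$. In particular, four criteria give $\Omega(n^{2+\varepsilon})$ cuts for a small absolute $\varepsilon>0$.

Finally we consider signed and nonlinear costs (Theorem 5.1). Let the costs be polynomials of fixed degree in a fixed number $d$ of parameters, and restrict attention to parameters giving nonnegative costs and a positive min-cut. For fixed $\alpha\ge1$, we show that $O(n^{d+\lfloor2\alpha\rfloor})$ cuts ever come within a factor $\alpha$ of the minimum. Quadratic costs attain this bound, with tied cuts counted separately. For $k$ signed linear criteria and $\alpha=1$, the upper bound is $O(n^{k+1})$.

Throughout, constants in asymptotic notation may depend on $k$, $d$, the degree and $\alpha$.

### 1.2 Method

Number the edges of a graph. Two criteria are enough to make any interval of edges heavy, so $2h$ criteria can make any union of $h$ intervals heavy. We therefore look for a numbering under which many unions of $h$ intervals are forests with two components.

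We build one recursively, substituting a fixed $Q$-edge graph for every edge, in the manner of Moore and Shannon [MS56]. With the right numbering, each old solution yields one new solution for each *walk* of length $2h$ between two fixed forests of the small graph. A step of the walk adds an edge to make a spanning tree, or removes an edge to separate two terminals. The number of walks is governed by an eigenvalue, a version of the spectral sensitivity [ABKRT21] of $s$–$t$ connectivity.

For series-parallel graphs this eigenvalue is at most $\sqrt Q$ [Kou93], which corresponds to the exponent $k/2$. We show that it can exceed $Q^{0.762}$. The test vector comes from random trees that are a variant of the regenerative trees of Pitman and Winkel [PW09, PW15].

Our upper bound uses the Poisson description of random contraction from [Kar16], and the idea from [AMMQ15] of listing near-minimum cuts at representative parameters. A dimension argument takes the place of Karger's positivity assumption.

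## 2. THE CONSTRUCTION

Karger calls a cut *minimish* if it is minimum for some parameter setting. We call it *strictly minimish* if it is the unique minimum cut, and has positive value, for some setting with all $\mu_i>0$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every fixed $k\ge2$ and all large $n$, some graph with $n$ vertices, $O(n)$ edges and $k$ nonnegative criteria has $\Omega(n^{0.762k-C})$ strictly minimish cuts.*

### 2.1 Corners

A *network* is a multigraph with two distinct terminals $s$ and $t$. We regard an edge set as a subgraph on all the vertices. It is a *split* if it has exactly two components, one containing $s$ and the other containing $t$.

In a *labeled* network, each edge has a *color* in $\{1,\dots,k\}$ and an integer *rank*. For $x\in\mathbb Z^k$, let $E(x)$ consist of the edges of each color $i$ that have rank at most $x_i$. Write $x^{+i}$ for $x$ with coordinate $i$ increased by one. We call $x$ a *corner* if $E(x)$ is a split and $E(x^{+i})$ is connected for every $i$.

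The geometric costs used in [Kar16] turn corners into cuts.

**Lemma 2.2.** *A labeled network with $N$ corners can be given $k$ nonnegative criteria under which it has at least $N$ strictly minimish cuts.*

*Proof.* Let $M$ exceed the number of edges. An edge of color $i$ and rank $a$ gets cost $M^{-a}$ in criterion $i$ and zero in the others. Given a corner $x$, put $\mu_i=M^{x_i+1}$.

Edges of $E(x)$ now cost at least $M$, and all other edges have cost in $(0,1]$. The cut between the two components of $E(x)$ has positive cost below $M$. Every other cut contains an edge of $E(x)$, so this cut is the unique minimum. The least rank of a color-$i$ edge crossing it is $x_i+1$. Hence distinct corners give distinct cuts. ∎

Attaching leaves to $s$ by edges of very low rank preserves all corners. We can therefore pad a network to any larger number of vertices.

For networks $H$ and $G$, let $H\circ G$ be obtained by replacing each edge of $H$ with a copy of $G$, whose terminals are identified with the ends of that edge. We will use the following immediate fact several times.

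**Observation 2.3.** *In each copy of $G$, choose either a split or a connected edge set. Let $S$ be the set of edges of $H$ whose copies received connected sets. The union of the chosen sets is a split of $H\circ G$ if $S$ is a split of $H$, and is connected if $S$ is connected.*

### 2.2 Words with Few Runs

Take a network whose edges are numbered $1,\dots,m$, and identify edge sets with words $w\in\{0,1\}^m$. Call $w$ *$h$-good* if:

- $w_1=w_m=0$, and $w$ has exactly $h$ maximal runs of ones;
- $w$ is a split;
- each zero that is next to a one in the word is an edge joining the two components of $w$.

**Lemma 2.4.** *If a network with $m$ edges has $N$ words that are $h$-good, then some labeled network with $2h$ colors and $2hm$ edges has at least $N$ corners.*

*Proof.* Replace edge $p$ by $h$ parallel paths of length two. On the $i$th path, one edge has color $2i-1$ and rank $-p$, and the other has color $2i$ and rank $p$.

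For a good word with runs $[a_1,b_1],\dots,[a_h,b_h]$, put $x_{2i-1}=-a_i$ and $x_{2i}=b_i$. The two edges of the $i$th path lie in $E(x)$ when $p\ge a_i$ and when $p\le b_i$, respectively. At least one is always present, and both are present exactly when $p\in[a_i,b_i]$. By Observation 2.3, $E(x)$ is a split.

Increasing a coordinate extends one run by one position, which connects the network. So $x$ is a corner, and it determines the word. ∎

### 2.3 A Special Case

Suppose we replace each edge of $H$ by $Q$ parallel edges. List the new edges in $Q$ blocks, each containing one copy of every old edge in the old order. Each run of a good word can be placed in any block, and the result is again good.

The network has grown by a factor $Q$, and the number of good words by a factor $Q^h$. Repeating this gives $\Omega(n^h)$ cuts with $2h$ criteria, which is Karger's bound. Here we have a choice when a run begins but none when it ends. A better replacement graph offers choices at both ends.

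### 2.4 The General Case

The *exchange graph* of a network $G$ is a bipartite graph. One side consists of the forests of $G$ that are splits, and the other consists of the spanning trees of $G$. A forest $F$ is adjacent to a tree $T$ if $F\subset T$. Equivalently, $F=T-e$ for an edge $e$ on the $s$–$t$ path of $T$. Let $\rho(G)$ be the largest eigenvalue of the adjacency matrix of the exchange graph.

**Lemma 2.5.** *Let $G$ have $Q$ edges and $\rho=\rho(G)>\sqrt Q$. There is a constant $c\in(0,1]$, depending only on $G$, such that for all $h\ge1$ and $L\ge0$, some network with $(2h+1)Q^L$ edges has at least $(c\rho^{2h})^L$ words that are $h$-good.*

*Proof.* Take a component of the exchange graph with largest eigenvalue $\rho$. If it contained just one forest, it would be a star with at most $Q$ leaves, giving $\rho\le\sqrt Q$. So it contains two distinct forests $F,F'$ with a common neighbor. They differ by the exchange of one edge. Number the edges of $G$ so that
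$$F=\{2,\dots,p+1\},\qquad F'=\{1,\dots,p\}.$$
Then
$$1\notin F,\qquad Q\notin F',\qquad j\in F'\iff j+1\in F\quad(1\le j<Q).\tag{1}$$

Let $W_h$ be the number of walks of length $2h$ from $F$ to $F'$. It is positive for every $h\ge1$. The square of the adjacency matrix, restricted to the forests of our component, is nonnegative, irreducible and positive semidefinite. By the Perron–Frobenius theorem, $W_h/\rho^{2h}$ tends to a positive limit. Hence $W_h\ge c\rho^{2h}$ for all $h\ge1$, for a suitable $c\in(0,1]$.

Now let $H$ have edges $1,\dots,m$. Write $(j,i)$ for edge $j$ in the $i$th copy of $G$, and order the edges of $H\circ G$ lexicographically. Thus block $j$ lists all the copies of edge $j$. We show that each $h$-good word $w$ of $H$ yields $W_h$ such words of $H\circ G$.

Take a walk $F=X_0,X_1,\dots,X_{2h}=F'$. Let $r(i)$ count the changes of symbol in $w_1\cdots w_i$. Give the $i$th copy of $G$ the edge set $X_{r(i)}$, and call the resulting word $w'$. We check the three conditions.

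First, $r(1)=0$ and $r(m)=2h$. By (1), the word $w'$ starts and ends with zero, and its symbol never changes at a boundary between blocks. Each step of the walk toggles one edge, so it causes exactly one change of symbol, inside one block. Thus $w'$ has $2h$ changes and $h$ runs.

Second, copy $i$ holds a spanning tree if $w_i=1$ and a split if $w_i=0$. By Observation 2.3, $w'$ is a split.

Third, consider a zero at $(j,i)$ next to a one at $(j,i')$, where $|i-i'|=1$. Then $X_{r(i')}=X_{r(i)}+j$, so $w_i=0$ and $w_{i'}=1$. Adding $(j,i)$ makes copy $i$ connected. Since $w$ is good, this connects all of $H\circ G$.

The word $w'$ determines the edge set of every copy, and hence both $w$ and the walk. So substitution multiplies the number of good words by at least $W_h$.

To start, take $2h+1$ edges. Let the odd ones join $s$ to $t$, and let each even one join $s$ to a new leaf. The word $0101\cdots0$ is $h$-good. Substituting $L$ times proves the lemma. ∎

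The remaining ingredient is proved in Section 3.

**Theorem 2.6.** *Fix $\beta\in(0,1)$. For all large $n$ there is a network $G$ with $n$ vertices and $2n$ edges such that*
$$\rho(G)\ge n^{\sin\pi\beta-(1-\beta)/2-o(1)}.$$

*Proof of Theorem 2.1.* At $\beta=0.55$, we have $\sin\pi\beta-(1-\beta)/2>0.7626$. So we can fix one network $G$, with $Q$ edges, for which $\rho(G)\ge Q^{0.762}$.

Let $h=\lfloor k/2\rfloor$. Lemmas 2.5 and 2.4 give a connected labeled network with $2h(2h+1)Q^L$ edges and at least
$$(Q^L)^{0.762\cdot2h-\log_Q(1/c)}$$
corners. Take the largest $L$ for which the number of edges is below $n$, so that $Q^L=\Theta(n)$. Pad to $n$ vertices and apply Lemma 2.2. If $k$ is odd, let the last criterion be zero. The theorem follows with $C=1+\log_Q(1/c)$. ∎

## 3. NETWORKS WITH MANY EXCHANGES

To prove Theorem 2.6, we construct a random exchange in the complete graph whose edge is hard to guess from the tree and hard to guess from the forest. We write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms.

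### 3.1 From Entropy to Eigenvalues

**Lemma 3.1.** *Let $n\ge5$. Let $(T,e)$ be a random pair consisting of a spanning tree of $K_n$ and an edge on its $s$–$t$ path, and put $F=T-e$. Some network $G$ with $n$ vertices and $2n$ edges satisfies*
$$2\ln\rho(G)\ge\operatorname{Ent}(e\mid T)+\operatorname{Ent}(e\mid F)-\ln n.$$

*Proof.* Given $(T,e)$, choose $G$ uniformly among the $2n$-edge subgraphs of $K_n$ that contain $T$. Then $\operatorname{Ent}(e\mid T,G)=\operatorname{Ent}(e\mid T)$. With $N=\binom n2$, symmetry of mutual information gives
$$\begin{aligned}
\operatorname{Ent}(e\mid F)-\operatorname{Ent}(e\mid F,G)&=\operatorname{Ent}(G\mid F)-\operatorname{Ent}(G\mid F,e)\\
&\le\ln\binom{N-n+2}{n+2}-\ln\binom{N-n+1}{n+1}\\
&=\ln\frac{N-n+2}{n+2}\le\ln n.
\end{aligned}$$
So we can condition on a particular $G$ and lose at most $\ln n$ from the sum of the two entropies.

Let $p(F,T)$ be the resulting distribution, with marginals $p(F)$ and $p(T)$. It is supported on edges of the exchange graph of $G$. The number $\rho(G)$ is the largest singular value of the forest–tree adjacency matrix. Testing this matrix against the unit vectors $\sqrt{p(F)}$ and $\sqrt{p(T)}$ gives
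$$\rho(G)\ge\sum_{F\subset T}\sqrt{p(F)p(T)}\ge\mathbb E_p\frac{\sqrt{p(F)p(T)}}{p(F,T)}.$$
By Jensen's inequality, the logarithm of the right side is at least $\tfrac12\operatorname{Ent}_p(e\mid F)+\tfrac12\operatorname{Ent}_p(e\mid T)$. ∎

### 3.2 Hiding a Vertex in a Tree

Define positive numbers $q_j$ and $u_j$ by
$$\sum_{j\ge1}q_jz^j=1-(1-z)^\beta,\qquad\sum_{j\ge0}u_jz^j=(1-z)^{-\beta}.$$
The sequence $u_j$ decreases from $u_0=1$. Comparing coefficients shows that, for $j\ge1$,
$$u_j=\sum_{a+b=j-1}q_{a+1}u_b=\sum_{j_1+\dots+j_r=j}q_{j_1}\cdots q_{j_r}.\tag{2}$$
The last sum is over all compositions of $j$ into positive parts. We also have the standard asymptotics
$$q_j\sim\frac{\beta}{\Gamma(1-\beta)}\,j^{-1-\beta},\qquad u_j\sim\frac{j^{\beta-1}}{\Gamma(\beta)}.\tag{3}$$

Define a random binary tree $B_j$ with $j$ vertices as follows. The tree $B_0$ is empty. For $j\ge1$, choose $a,b\ge0$ with $a+b=j-1$, with probability $q_{a+1}u_b/u_j$. Give the root independent copies of $B_a$ and $B_b$ as its left and right subtrees.

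The *spine* is the path obtained by following right children from the root. Its last vertex is the *tip*. Label the vertices uniformly at random with $1,\dots,j$ and forget the distinction between left and right. Call the resulting labeled rooted tree $R_j$.

**Lemma 3.2.** $\operatorname{Ent}(\mathrm{tip}\mid R_j)\ge(\sin\pi\beta-o(1))\ln j$ *as* $j\to\infty$.

*Proof.* Let $a_v$ and $b_v$ be the sizes of the left and right subtrees at $v$. A given labeled binary tree has probability
$$\frac1{j!}\prod_v\frac{q_{a_v+1}u_{b_v}}{u_{a_v+b_v+1}}.$$
Given $R_j$, each nonleaf vertex has two possible orientations; this includes a vertex with one child, which may be left or right. The product formula shows that the orientations are conditionally independent. Put $g_b=u_b/q_{b+1}$. An orientation with left size $a$ and right size $b$ has conditional probability
$$\frac{q_{a+1}u_b}{q_{a+1}u_b+q_{b+1}u_a}=\frac{g_b}{g_a+g_b}.$$
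Specifying the tip amounts to specifying the orientations of the nonleaf vertices on the spine. Therefore
$$\operatorname{Ent}(\mathrm{tip}\mid R_j)=\mathbb E\sum_{\text{nonleaf }v\text{ on the spine}}\ln\left(1+\frac{g_{a_v}}{g_{b_v}}\right).$$

Suppose $a+b<j$. The probabilities along the spine telescope. By (2), the spine contains a vertex with subtree sizes $(a,b)$ with probability
$$\frac{u_{j-1-a-b}\,q_{a+1}u_b}{u_j}\ge q_{a+1}u_b.$$
For any fixed $Y>1$, it follows that
$$\operatorname{Ent}(\mathrm{tip}\mid R_j)\ge\sum_{1\le b<j/(Y+1)}\ \sum_{b/Y\le a\le Yb}q_{a+1}u_b\ln\left(1+\frac{g_a}{g_b}\right).$$
By (3), $g_b$ is asymptotic to a constant times $b^{2\beta}$. As $b\to\infty$, the inner sum is therefore asymptotic to
$$\frac1b\cdot\frac{\beta}{\Gamma(\beta)\Gamma(1-\beta)}\int_{1/Y}^{Y}y^{-1-\beta}\ln(1+y^{2\beta})\,dy.$$
Summing $1/b$ gives $(1+o(1))\ln j$. Finally let $Y\to\infty$. The substitution $z=y^\beta$ and integration by parts show that the integral tends to
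$$\frac1\beta\int_0^\infty\frac{\ln(1+z^2)}{z^2}\,dz=\frac\pi\beta.$$
The identity $\Gamma(\beta)\Gamma(1-\beta)=\pi/\sin\pi\beta$ completes the proof. ∎

### 3.3 Joining Two Trees

*Proof of Theorem 2.6.* Choose $J\in\{1,\dots,n-1\}$ with probability $u_Ju_{n-J}/Z$, where
$$Z=\sum_{j=1}^{n-1}u_ju_{n-j}\ge(n-1)u_n^2.\tag{4}$$
Given $J$, take independent trees $B_J$ and $B_{n-J}$. Name their roots $s$ and $t$, and assign the other $n-2$ labels uniformly at random. Let $F$ be the resulting forest in $K_n$. Let $e$ join the two tips, and put $T=F+e$.

We first bound $\operatorname{Ent}(e\mid F)$. Given $F$, the two tips are independent and have the conditional distributions studied in Lemma 3.2. By (3) and (4),
$$\Pr[J\le n/\ln n]\le\frac{u_{\lfloor n/2\rfloor}}{Z}\sum_{j\le n/\ln n}u_j=O((\ln n)^{-\beta}).$$
The same holds for $n-J$. Hence
$$\operatorname{Ent}(e\mid F)\ge(2\sin\pi\beta-o(1))\ln n.\tag{5}$$

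Next we bound $\operatorname{Ent}(e\mid T)$. Suppose the $s$–$t$ path of $T$ has $\ell$ edges. Its vertices carry the left subtrees $A_0,\dots,A_\ell$, some possibly empty. Let $T^+$ record $T$ together with the orientations inside these subtrees, and put $j_i=|A_i|+1$. The probabilities telescope along both spines. So for each of the $\ell$ edges $e$ of the path,
$$\Pr[T^+,e]=\frac1{Z\,(n-2)!}\prod_{i=0}^{\ell}q_{j_i}\Pr[B_{j_i-1}\text{ has the shape of }A_i].$$
This does not depend on $e$. Thus
$$\operatorname{Ent}(e\mid T)\ge\operatorname{Ent}(e\mid T^+)=\mathbb E\ln\ell.$$
Summing $\Pr[T^+,e]$ once for each $T^+$ computes $\mathbb E[1/\ell]$. By (2), this sum is at most $u_n/Z$, which is $O(n^{-\beta})$ by (3) and (4). Jensen's inequality gives
$$\operatorname{Ent}(e\mid T)\ge-\ln\mathbb E[1/\ell]\ge\beta\ln n-O(1).\tag{6}$$
Substituting (5) and (6) into Lemma 3.1 proves the theorem. ∎

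At $\beta=1/2$ the exponent is $3/4$. Increasing $\beta$ gains to first order in (6) and loses only to second order in (5), which explains the choice $\beta=0.55$.

## 4. FOUR PARAMETERS

We now show that the exponent $k/2$ can be beaten with few criteria.

**Theorem 4.1.** *There is an absolute $\varepsilon>0$ such that, for every fixed even $k\ge4$ and all large $n$, some $n$-vertex graph with $k$ nonnegative criteria has $\Omega(n^{k/2+\varepsilon\lfloor k/4\rfloor})$ strictly minimish cuts.*

We first show that corner counts multiply. This lets us amplify a logarithmic gain into a polynomial one.

### 4.1 Multiplying Corners

**Lemma 4.2.** *If labeled networks $G$ and $H$ on the same $k$ colors have $N_G$ and $N_H$ corners, then $H\circ G$ has a labeling with at least $N_GN_H$ corners.*

*Proof.* Shift the ranks of $H$ into $\{1,\dots,R-1\}$ for some $R$. Its corners then lie in $\{0,\dots,R-2\}^k$.

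Consider the copy of $G$ that replaces an edge of color $i$ and rank $b$. Keep its colors. Change each rank $a$ to $(a-1)R+b$ on edges of color $i$, and to $aR$ on all other edges.

Let $x$ be a corner of $G$ and let $y\in\{0,\dots,R-1\}^k$. At the point $Rx+y$, this copy holds the connected set $E(x^{+i})$ if $b\le y_i$, and the split $E(x)$ otherwise. Apply Observation 2.3 at $y$ and at each $y^{+j}$. It shows that $Rx+y$ is a corner whenever $y$ is a corner of $H$. These points are all distinct. ∎

### 4.2 A Wheel with Two Hubs

**Lemma 4.3.** *For every large prime $P$, some labeled network with four colors and $4P$ edges has $\Omega(P^2\log P)$ corners.*

*Proof.* Choose $\theta\in\mathbb Z_P\setminus\{0\}$, $\xi\in\mathbb Z_P$ and $\tau_1,\dots,\tau_P\in\{s,t\}$ independently and uniformly. Start with the vertices $\mathbb Z_P\cup\{s,t\}$. For $i=1,\dots,P$, add the following.

- *Link $i$* consists of two parallel edges between $i\theta-1$ and $i\theta$. One has color 1 and rank $i$. The other has color 2 and rank $-i$.
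- *Spoke $i$* is a path of length two from $i\theta+\xi$ to $\tau_i$. One edge has color 3 and rank $-i$. The other has color 4 and rank $i$.

The links form a cycle, the *rim*. Fix integers $2\le a,b\le P/2$ and $2\le\delta\le P/4$, and put
$$x=(a-1,\ -a-\delta,\ -b,\ b+\delta-1).$$
In $E(x)$, the missing links are $a,\dots,a+\delta-1$. They break the rim into $\delta$ arcs, beginning at $(a+j)\theta$ for $0\le j<\delta$. The complete spokes are $b,\dots,b+\delta-1$. Every other spoke has exactly one edge present.

Let $g=\lceil P/(8\delta)\rceil$. The probability that $j\theta\in\{\pm1,\dots,\pm(g-1)\}$ for some $1\le j<\delta$ is at most $2\delta(g-1)/(P-1)\le1/2$. Outside this event, each arc has at least $g$ vertices.

Whatever $\theta$ is, the residue $(b-a)\theta+\xi$ lies in $\{0,\dots,g-1\}$ with probability at least $1/(8\delta)$. When both conditions hold, spoke $b+j$ meets the arc beginning at $(a+j)\theta$. Each arc then has exactly one complete spoke, so $E(x)$ is a split.

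Increasing $x_1$ or $x_2$ merges two arcs. Increasing $x_3$ or $x_4$ completes spoke $b-1$ or $b+\delta$. In each of the four cases, a pair of distinct complete spokes becomes joined through the rim. This connects the network if the two spokes lead to different terminals.

The four pairs form a bipartite graph, because each of the last two contains a spoke that lies in no other pair. So with probability at least $1/16$ over the $\tau_i$, every pair has different terminals.

Thus $x$ is a corner with probability at least $1/(256\delta)$. Summing over $a$, $b$ and $\delta$ gives $\Omega(P^2\log P)$ corners in expectation. ∎

*Proof of Theorem 4.1.* Fix a network from Lemma 4.3 with $m$ edges and more than $m^2$ corners, say $m^{2+\varepsilon}$. By Lemma 4.2, there are networks with $m^L$ edges and at least $m^{(2+\varepsilon)L}$ corners for every $L\ge1$. With padding and Lemma 2.2, this proves the case $k=4$.

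If networks with disjoint color sets are joined in parallel, every tuple of their corners is a corner. Join $\lfloor k/4\rfloor$ four-color networks of size $\Theta(n)$. If two colors remain, add the network from Section 2.3 with $h=1$, which has $\Omega(n)$ corners. Pad and apply Lemma 2.2. ∎

## 5. SIGNED AND NONLINEAR PARAMETRIZATIONS

Let each edge cost $c_\mu(e)$ be a real polynomial of degree at most $D$ in $\mu\in\mathbb R^d$. Call $\mu$ *admissible* if all edge costs are nonnegative and the min-cut is positive. A cut is *$\alpha$-minimum* if its value is at most $\alpha$ times the min-cut.

**Theorem 5.1.** *Fix $d$, $D$ and $\alpha\ge1$. In an $n$-vertex multigraph, the number of cuts that are $\alpha$-minimum at some admissible $\mu$ is $O(n^{d+\lfloor2\alpha\rfloor})$. For $D\ge2$, there are graphs with $\Omega(n^{d+\lfloor2\alpha\rfloor})$ such cuts.*

**Corollary 5.2.** *For a fixed number $k$ of linear criteria, with criteria and multipliers of arbitrary sign, $O(n^{k+1})$ cuts are minimum at some admissible $\mu$.*

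*Proof.* Scale $\mu$ by a positive number so that some coordinate is $\pm1$. Apply the theorem to each of the $2k$ cases, with $d=k-1$ and $D=\alpha=1$. ∎

The proof of Theorem 5.1 uses four published facts.

- For fixed $\alpha\ge1$, a graph with nonnegative costs and positive min-cut has $O(n^{\lfloor2\alpha\rfloor})$ cuts that are $\alpha$-minimum [Kar00].
- Any $N$ real polynomials of fixed degree in a fixed number $v$ of variables have $O(N^v)$ sign patterns [PR93].
- For every $v$ and $\eta>0$ there is an $N_0$ with the following property. With probability at least $0.95$, a sample of $N_0$ independent points from any distribution on $\mathbb R^v$ meets every halfspace of measure at least $\eta$ [HW87].
- For a Poisson process $\mathcal P$ with intensity $\nu$ and a nonnegative measurable $f$, the Mecke formula [LP17] states that $\mathbb E\sum_{\pi\in\mathcal P}f(\pi,\mathcal P)=\int\mathbb E f(\pi,\mathcal P\cup\{\pi\})\,d\nu(\pi)$.

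### 5.1 Choosing Representatives

Put $p=\lfloor2\alpha\rfloor$. Choose $\eta\in(0,1]$ so small that $\alpha'=(1+\eta)\alpha+\eta$ still has $\lfloor2\alpha'\rfloor=p$. All cost vectors $c_\mu$ lie in a linear subspace $\mathcal L\subseteq\mathbb R^E$ of dimension at most $r=\binom{d+D}{d}$. Let $\mathcal W\subseteq\mathcal L$ consist of the admissible cost vectors, each scaled to have min-cut 1. We identify a cut with its set of edges.

For as long as possible, choose vectors $w_j\in\mathcal W$ and cuts $C_j$ such that
$$w_j(C_j)\le\alpha,\qquad w_i(C_j)>\alpha'\quad\text{for all }i<j.\tag{7}$$
The $C_j$ are distinct, so this process stops. When it does, every cut we wish to count is $\alpha'$-minimum under some $w_j$.

Let $U_j$ be the union of the $\alpha'$-minimum cuts of $w_j$, and put $\sigma_j=w_j(U_j)$. Contracting the edges outside $U_j$ preserves all these cuts. Each remaining vertex has weighted degree at least 1, so at most $\min(n,2\sigma_j)$ vertices remain. Thus $w_j$ has $O(n^{p-1}\sigma_j)$ cuts that are $\alpha'$-minimum. It suffices to prove
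$$\sum_j\sigma_j=O(n^{d+1}).\tag{8}$$

### 5.2 Thinning a Poisson Process

For each edge $e$, independently place points $(e,z)$, $z>0$, according to a Poisson process of rate $K$. The constant $K\ge1$ is chosen in Section 5.3. A vector $w$ *covers* $(e,z)$ if $z\le w(e)$.

Put $A=2\alpha'$. For a cut $C$ and an edge $e\in C$, define
$$\kappa_C(e)=\sup\{w(e):w\in\mathcal L,\ w\ge0,\ w(C)\le A\}.$$
We have the following total sensitivity bound, of the kind used in [LS10]:
$$\sum_{e\in C}\kappa_C(e)\le Ar.\tag{9}$$
To see this, choose any feasible vector $w_e$ for each $e\in C$. The nonnegative matrix $(w_e(f))_{e,f\in C}$ has rank at most $r$ and row sums at most $A$. It has at most $r$ nonzero eigenvalues, each of modulus at most $A$. So its trace is at most $Ar$, and (9) follows by taking suprema.

Call $C$ *tame* if
$$\sum_{\text{points }(e,z),\ e\in C}(\kappa_C(e)/z)^2\le B.$$
By (9), the numbers $z/\kappa_C(e)$ with $\kappa_C(e)>0$ form a Poisson process of rate at most $KAr$. The sum above is therefore stochastically at most $(KAr)^2$ times the sum of inverse squares of a unit-rate process. That sum is almost surely finite. So we can choose $B$, depending only on $K$, $A$ and $r$, such that each fixed cut is tame with probability at least $0.9$.

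We *keep* a point $(e,z)$ if there are a cut $C\ni e$ and a vector $w\in\mathcal L$ covering the point, such that
$$\sum_{\text{points }(f,z'),\ f\in C}(w(f)/z')^2\le B+4.$$
The next lemma is a leverage score argument, as in [SS11].

**Lemma 5.3.** *Almost surely, at most $(B+4)rn$ points are kept.*

*Proof.* Orient the edges arbitrarily. Define a linear map on $\mathcal L\otimes\mathbb R^V$ that sends $w\otimes y$ to the sequence whose entry at the point $(uv,z)$ is $w(uv)(y_u-y_v)/z$. Almost surely its image is a subspace of $\ell_2$, and it has dimension at most $rn$. Let $\Pi$ be the orthogonal projection onto this subspace.

For a kept point $\pi$, take $w$ and $C$ from the definition, and let $y$ indicate one side of $C$. The image of $w\otimes y$ has squared norm at most $B+4$, and its entry at $\pi$ has absolute value at least 1. By Cauchy–Schwarz, $\Pi_{\pi\pi}\ge1/(B+4)$. The trace of $\Pi$ is at most $rn$. ∎

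The *signature* of $w$ is the set of kept points that it covers. The signature of $\tau c_\mu$ is determined by the signs of $O(n)$ polynomials $\tau c_\mu(e)-z$ in the $d+1$ variables $(\tau,\mu)$. Such vectors therefore have only $O(n^{d+1})$ signatures in all.

### 5.3 Counting Signatures

We show that the segment $I_j=\{\tau w_j:1\le\tau\le1+\eta\}$ contributes $\Omega(\sigma_j)$ new signatures in expectation.

Fix $j$. For $i<j$, put $\hat w_i=\alpha'w_i/w_i(C_j)$. By (7), $\hat w_i\le w_i$. Also $\hat w_i(e)\le\kappa_{C_j}(e)$ for every $e\in C_j$.

Call $j$ *separated* if $C_j$ is tame and, for every $i<j$, some point on an edge of $C_j$ is covered by $\hat w_i$ but not by $(1+\eta)w_j$. By tameness, such a point is kept. It is covered by every vector of $I_i$ and by no vector of $I_j$. So if $j$ is separated, $I_j$ shares no signature with an earlier segment.

**Lemma 5.4.** *For a suitable constant $K$, each $j$ is separated with probability at least $0.8$.*

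*Proof.* Only tameness is needed for $j=1$. For $j>1$, consider
$$S=\{(e,z):e\in C_j,\ (1+\eta)w_j(e)<z\le\kappa_{C_j}(e)\}.$$
Its total length is at most $Ar$. Each $\hat w_i$ covers a part of $S$ of length at least $\alpha'-(1+\eta)\alpha=\eta$.

Represent $(e,z)$ in $\mathbb R^{r+1}$ by listing $z$ and the values at $e$ of $r$ vectors spanning $\mathcal L$. The part of $S$ covered by $\hat w_i$ is then cut out by a halfspace of relative measure at least $\eta/(Ar)$. Given their number, the points in $S$ are independent and uniform, and their number is Poisson with mean at least $K\eta$.

By the sampling theorem, once $K$ is large in terms of $\eta$, $A$ and $r$, all these parts contain points with probability at least $0.9$. Tameness fails with probability at most $0.1$. ∎

Let $Y_j$ count the kept points $(e,z)$ with $w_j(e)<z\le(1+\eta)w_j(e)$. Almost surely these points become covered at distinct values of $\tau$. Hence $I_j$ has $1+Y_j$ signatures.

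Take $e\in U_j\setminus C_j$, and fix a cut $C\ni e$ with $w_j(C)\le\alpha'$. With probability at least $0.7$, the index $j$ is separated and $C$ is tame. Suppose so, and add a point $(e,z)$ with $w_j(e)<z\le(1+\eta)w_j(e)$.

The index $j$ remains separated, since that property depends only on points on edges of $C_j$. The new point is kept. Indeed, $w=(1+\eta)w_j$ covers it and has $w(C)\le A$. In the sum defining a kept point, the old points contribute at most $B$ and the new point at most 4.

The Mecke formula now gives
$$\mathbb E\big[(1+Y_j)\mathbf 1_{j\text{ separated}}\big]\ge0.8+0.7K\eta\,w_j(U_j\setminus C_j).$$
Since $w_j(C_j)\le\alpha$, the right side is $\Omega(\sigma_j)$. Summed over $j$, the quantities inside the expectation are at most the total number of signatures, which is $O(n^{d+1})$. This proves (8) and the upper bound of Theorem 5.1.

### 5.4 A Matching Lower Bound

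Join $s$ and $t$ by $p+d$ internally disjoint paths, each with $\ell\ge2$ edges. All edges on the first $p$ paths cost 1. On the $i$th remaining path, edge number $a$ costs $2(\mu_i-a)^2$.

Take $\mu\in\{1,\dots,\ell\}^d$. The unit paths form a 2-edge-connected graph, since $p\ge2$. Every other vertex is joined to $s$ or $t$ by a path of edges costing at least 2 each. So the min-cut is at least 2.

Choose any edge from each unit path, together with the zero-cost edge of each remaining path. These edges form a cut of value $p\le2\alpha$, which is therefore $\alpha$-minimum. As $\mu$ and the choices vary, we obtain $\ell^{p+d}$ distinct cuts in a graph with $O(\ell)$ vertices. This completes the proof of Theorem 5.1. ∎

## 6. DISCUSSION AND OPEN PROBLEMS

For linear criteria, the correct coefficient of $k$ in the exponent remains open, and we do not claim that $0.762$ is optimal. By Lemma 2.5, a single network with $Q$ edges and $\rho\ge Q^\gamma$, for $\gamma>1/2$, gives $\Omega(n^{\gamma k-O(1)})$ cuts for every fixed $k$. It would be interesting to determine the best such $\gamma$, and to know whether a matching upper bound on cuts can be expressed through the same eigenvalue.

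Small values of $k$ also deserve attention. The $\varepsilon$ in Theorem 4.1 comes from amplifying a logarithm and is tiny. By Lemma 4.2, any four-color network with $m$ edges and $N$ corners gives the exponent $\log_mN$, so a better finite example would improve it directly.

Theorem 5.1 confirms, for polynomial costs, Karger's suggestion that the number of cuts is controlled by the number of degrees of freedom. Its lower bound relies on ties, so the number of cuts that become uniquely minimum may be smaller. The theorem also gives no enumeration algorithm, and it does not recover the linear dependence on the degree that Karger obtained for one parameter and positive coefficients. Listing the cuts in time close to $n^{d+2}$ is a natural next step.
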